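# Delay Management with Short Lists of Platform Tracks: The Exact Asymptotic Trade-off for Monotone Dispatching

Claude

*Autonomous unpublished manuscript*

## Abstract

In delay management with station capacities, a train is usually either tied to its planned platform track or free to use any track. We study the range in between. Tracks are interchangeable, and every train has its own list of $d$ admissible tracks, drawn independently of the delays. Our exact results concern *monotone* online dispatching policies, a class that contains all fixed and randomized preference orders.

For every $d$, we determine how many tracks such policies need, in the limit of large stations, to meet given bounds on the probabilities of a platform change and of receiving no track. Under Poisson arrivals and exponential dwell times, the same formula is a lower bound for stations of every size and is asymptotically attained by preference orders. This solves the large-system form of the optimal grading problem of telephone traffic theory.

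Now suppose that at most $k$ trains are present at a time and that there are $(1+\sigma)k$ tracks, where $k^{-1/8}\le\sigma\le1$. The shortest lists with which a monotone policy carries out any given timetable of polynomial length, with polynomially small failure probability, have
$$4/\sigma+\ln(1/\sigma)+\log_2\ln k+O(1)$$
entries. Even a dispatcher who knows all delays in advance needs $(1-o(1))/\sigma$ entries.

**Keywords:** delay management, platform assignment, limited flexibility, loss systems, correlation inequalities

## 1 Introduction and Motivation

A disposition timetable can be operated only if every train finds a free platform track. Dollevoet, Huisman, Schmidt and Schöbel (2012) added this requirement to delay management. They compared a *static* assignment, in which each train keeps its planned track, with a *dynamic* one, in which it may use any track. The dynamic assignment reduces delays, but it burdens passengers and dispatchers. They therefore introduced a set of good platforms for each train. We ask how large such sets must be, and how they should be chosen, to deliver what the dynamic assignment delivers.

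An example shows how much the choice matters. Take a very large station with 25% more tracks than the largest number of trains present at one time. Each train has a list of $d$ admissible tracks, and should fail to get one of them with probability at most $10^{-6}$.

- One can split the station into equal groups of tracks and give each train one group. With random arrivals at 80% utilization, Erlang's loss formula calls for $d>400$.
- One can give each train $d$ uniformly random tracks. All of them are occupied with probability about $0.8^d$, so $d=62$ is needed.
- One can form $d$ pools of unequal size and give each train one track from every pool. With suitable sizes, $d=22$ is enough.

Lists can overlap in many other ways, and some pattern might do better still. We prove that no pattern achieves $d=21$ under *monotone* dispatching. This means that a free track does not become less likely to be chosen when other tracks become occupied.

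We obtain three results. The first is the exact trade-off for monotone policies. Suppose that at most $k$ trains are present at a time. Each train may miss its planned track with probability at most $\alpha$, and may receive no track with probability at most $\beta$. For fixed $d,\alpha,\beta$ and $k\to\infty$, the least number of tracks is $(\Psi_d(\alpha,\beta)+o(1))k$, where $\Psi_d$ is the value of a convex program in $d$ variables (Theorem 1). If platform changes are unrestricted, then
$$\Psi_d(1,\beta)=\max_{\theta\ge1}\bigl(\theta-\beta\,g^{d}(\theta)\bigr),\qquad g(\theta)=\frac{(1+\theta)^2}{4}, \tag{1}$$
where $g^d$ is the $d$-th iterate of $g$. For Poisson arrivals and exponential dwell times, the lower bound has no error term and holds for stations of every size (Theorem 2).

Second, we find the list size with which a monotone policy reproduces a given disposition timetable of polynomial length, with polynomially small failure probability. With $(1+\sigma)k$ tracks and $k^{-1/8}\le\sigma\le1$, it is $4/\sigma+\ln(1/\sigma)+\log_2\ln k$ up to an additive constant (Theorem 3).

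Third, in the same range, every method needs lists of size $(1-o(1))/\sigma$, even if it assigns tracks with full knowledge of the delays (Theorem 3).

Our guarantees hold for each delay scenario chosen independently of the lists, and not for all scenarios at once. The constructions are asymptotic, so we do not claim that they are optimal for stations of ordinary size.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 constructs the policies and Section 5 proves the lower bounds. Section 6 combines these into the theorems, and Section 7 lists what remains open.

## 2 Literature Review

Besides Dollevoet et al. (2012), optimization models for platform assignment include that of Caprara et al. (2011). With given lists, the problem is interval scheduling on eligible machines; see Kolen et al. (2007) and Hermelin et al. (2022). Bosek et al. (2020) bound the number of reassignments when intervals are added one at a time. These works do not design the lists.

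The design question is classical in telephony. There, a *grading* gives each group of callers access to $d$ of the lines, which are searched in a fixed or random order (Syski, 1960). Erlang's "ideal" grading uses all $d$-subsets equally (Brockmeyer et al., 1948). Progressive gradings, in which later choices are shared more widely, are long-standing practice. We know of no earlier determination of the minimum loss over all gradings in the large-system limit.

The same structure appears in hash tables whose items never move. Our pools are the multilevel tables of Broder and Karlin (1990). Kirsch and Mitzenmacher (2008) study such tables with deletions through fluid limits. Kanizo et al. (2012) bound the overflow under deletions in terms of the average number of probes.

The closest worst-case result is that of Bender et al. (2023). In our notation, they use lists of size $O(\sigma^{-2}\log(2/\sigma)+\log\log k)$, and they determine the *logarithm* of the list size up to a constant factor. Theorem 3 reduces the dependence on $\sigma$ to the optimal order $1/\sigma$. Their scheme also lets an item return with the same list, which ours does not.

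Shorter lists suffice in easier settings. If placed items may move, $O(\log(2/\sigma))$ choices are enough (Fotakis et al., 2005). If items never leave, $O(\log^2(2/\sigma)+\log\log k)$ are enough (Farach-Colton et al., 2024). Related static questions are process flexibility (Jordan and Graves, 1995) and coloring from random lists (Assadi et al., 2019; Kahn and Kenney, 2023).

Our proofs borrow three tools: the correlation inequality of Harris (1977), the description of polymatroids by Edmonds (1970), and the idea of damping acceptance probabilities to a prescribed value, as in Alaei (2014). The main new step is the lower bound in Section 5, which covers every pattern of overlaps between lists.

## 3 Formulations

### 3.1 Formulation with lists of admissible tracks

Consider a station with $P$ interchangeable tracks. Trains are numbered $1,2,\dots$, and each stop counts as a separate train. A *scenario* is a finite set of trains, each with a nonempty occupation interval $[h_i,h_i')$ from its enter time to its leave time. Its *load* is the largest number of intervals with a common point. Trains are handled in order of their enter times, with ties broken by number.

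Each train carries a *card* consisting of a list $L$ of at most $d$ tracks, a planned track $p^*\in L$, and a rule. The rule sees the set $O$ of tracks that are occupied when the train arrives. Possibly using fresh randomness, it either sends the train to a track in $L\setminus O$ or *blocks* it. A placed train keeps its track until it leaves, and a blocked train occupies no track. A train that is not sent to $p^*$ is called *changed*.

A *policy of list size $d$* draws the cards independently from finitely supported distributions. These may depend on the train but not on the scenario. Deterministic lists are a special case. The policy is *homogeneous* if all trains use the same distribution.

Let $\rho_i(p,O)$ be the probability, over the card and the rule, that train $i$ is sent to $p$ when $O$ is occupied. The policy is *monotone* if
$$\rho_i(p,O)\le\rho_i(p,O')\qquad\text{for all } i,\ O\subseteq O',\ p\notin O'.$$
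Taking the first free track in a fixed or random preference order is monotone, whatever the lists are. Holding back the last free track of a group is in general not monotone.

We use two service requirements.

- A policy *meets $(\alpha,\beta)$ at load $k$* if, in every scenario of load at most $k$, each train is changed with probability at most $\alpha$ and blocked with probability at most $\beta$.
- Fix an integer $C\ge2$. A policy is *reliable at load $k$* if, in every scenario of load at most $k$ with at most $k^C$ trains, the probability that any train is blocked is at most $k^{-C}$.

Reliability does not depend on what happens to a train after it is blocked.

Finally, *Poisson traffic of intensity $\lambda$* starts from an empty station. Trains arrive in a Poisson process of rate $\lambda$ and stay for independent exponential times of mean 1.

### 3.2 Formulation of the trade-off as a convex program

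A *profile* is a sequence $1=x_0\ge x_1\ge\dots\ge x_d>0$. Its *shares* are $u_j=x_{j-1}-x_j$ and its *ratios* are $r_j=x_{j-1}/x_j$. Put
$$F(x)=\sum_{j=1}^d r_ju_j=\sum_{j=1}^d (r_j-1)x_{j-1}=1-x_d+\sum_{j=1}^d\frac{u_j^2}{x_j}. \tag{2}$$
For $\alpha,\beta>0$, define
$$\Psi_d(\alpha,\beta)=\inf\{F(x): x\text{ is a profile},\ x_1\le\alpha,\ x_d\le\beta\}.$$

One may think of $x_j$ as the fraction of trains that pass over their first $j$ choices. The $j$-th choices then carry a share $u_j$ of the traffic at utilization $1/r_j$. This takes $r_ju_j$ tracks per unit of load.

**Lemma 1.** *The function $\Psi_d$ is convex, continuous and nonincreasing in both arguments on $(0,\infty)^2$. Formula (1) holds for $0<\beta\le1$.*

*Proof.* Each term $u_j^2/x_j$ is convex in $x$, and the constraints are linear in $(x,\alpha,\beta)$. Hence $\Psi_d$ is convex. It is finite on an open set and therefore continuous. It is nonincreasing by definition.

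Let $\theta_1=\theta\ge1$ and $\theta_{j+1}=g(\theta_j)$, so that $\theta_{j+1}\ge\theta_j$. Expanding the square shows that
$$r_ju_j=\theta_jx_{j-1}-\theta_{j+1}x_j+x_j\Bigl(r_j-\frac{1+\theta_j}{2}\Bigr)^2 .$$
Summing over $j$ gives
$$F(x)=\theta-g^d(\theta)\,x_d+\sum_{j=1}^d x_j\Bigl(r_j-\frac{1+\theta_j}{2}\Bigr)^2 . \tag{3}$$
Thus $F(x)\ge\theta-\beta g^d(\theta)$ whenever $x_d\le\beta$.

The squares vanish for the profile with $r_j=(1+\theta_j)/2$. As $\theta$ grows from 1 to infinity, the last entry of this profile falls continuously from 1 towards 0. Choosing $\theta$ with $x_d=\beta$ gives equality. □

We also need the speed at which the iterates of $g$ grow.

**Lemma 2.** *Let $1<\theta\le5$ and $V\ge9$. Up to an absolute additive constant, the least $j$ with $g^j(\theta)\ge V$ equals*
$$\frac4{\theta-1}+\ln\frac1{\theta-1}+\log_2\ln V .$$

*Proof.* Write $g^j(\theta)=1+4v_j$. Then $0<v_0\le1$ and $v_{j+1}=v_j+v_j^2$. For $\psi(v)=1/v-\ln v$ we have
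$$\psi(v_j)-\psi(v_{j+1})=1+\ln(1+v_j)-\frac{v_j}{1+v_j}\in[1,\,1+v_j^2].$$
Let $i$ be the first index with $v_i\ge2$. Then $v_i<6$ and $\sum_{j<i}v_j^2=v_i-v_0<6$. Summing the displayed relation gives $i=\psi(v_0)+O(1)$.

Since $v_{j+1}\ge v_j^2$ and $1+v_{j+1}\le(1+v_j)^2$, we have $2^{2^t}\le v_{i+t}<7^{2^t}$ for $t\ge0$. Reaching $(V-1)/4$ therefore takes $\log_2\ln V+O(1)$ further steps. □

## 4 A layered approach

Fix a profile and take $d$ disjoint pools of $m_1,\dots,m_d$ tracks. Each list contains one uniformly random track from each pool, chosen independently. The track from pool 1 is the planned track.

A scenario could exploit the rule "take the first free track". It could arrange that trains with long stays arrive just when the first pools are full. To prevent this, we make a train's chance of entering each pool essentially independent of the moment at which it arrives.

Put $a_j=1-1/r_j$, and let $\varphi_j$ be the current fraction of free tracks in pool $j$. The *damped layered policy* examines the pools in order. If the train's track in pool $j$ is free, the train takes it with probability $\min\{1,a_j/\varphi_j\}$. If it does not take a track in pool $j$, it moves on, and after pool $d$ it is blocked.

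**Lemma 3.** *Let $k\ge1$, $0<\delta\le1$, $\Lambda>0$ and $\varepsilon=(k+1)^de^{-\Lambda}$. Put*
$$c_j=(1+\delta)ku_j+\Lambda/\delta,\qquad m_j=\lceil r_jc_j\rceil .$$
*The damped layered policy is monotone and meets $(x_1+\varepsilon,x_d+\varepsilon)$ at load $k$. Its number of tracks is at most*
$$(1+\delta)kF(x)+\frac{\Lambda}{\delta}\sum_{j=1}^d r_j+d. \tag{4}$$

*Proof.* Bound (4) follows from (2). A train that reaches pool $j$ is placed there with probability $\min\{\varphi_j,a_j\}$. For a free track $p$ in pool $j$ we therefore have
$$\rho(p,O)=\frac1{m_j}\min\Bigl\{1,\frac{a_j}{\varphi_j}\Bigr\}\prod_{l<j}\bigl(1-\min\{\varphi_l,a_l\}\bigr).$$
No factor decreases when $O$ grows, so the policy is monotone.

Fix a scenario of load at most $k$. The list of an arriving train is independent of all earlier decisions. We can thus generate the pools in which the trains are placed from independent uniform variables $Z_{ij}\in(0,1)$: train $i$ goes to the first pool $j$ with $Z_{ij}\le\min\{\varphi_j,a_j\}$.

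Define the *label* of train $i$ as the first $j$ with $Z_{ij}\le a_j$, or as $\infty$ if there is none. The labels are independent. Each equals $j$ with probability $u_j$ and $\infty$ with probability $x_d$.

Call pool $j$ *crowded* if $\varphi_j<a_j$. A crowded pool holds more than $m_j/r_j\ge c_j$ trains. Let $\varepsilon_j$ be the maximum, over the trains of the scenario, of the probability of finding one of the pools $1,\dots,j$ crowded on arrival. Put $\varepsilon_0=0$.

When a given train arrives, at most $k$ earlier trains have not yet reached their leave times. This set of trains is fixed by the scenario. Let $X$ count those with label $j$. Since $e^\delta-1\le\delta(1+\delta)$,
$$\Pr[X\ge c_j]\le e^{-\delta c_j}\,\mathbb E e^{\delta X}\le e^{-\delta c_j+\delta(1+\delta)ku_j}=e^{-\Lambda}.$$
A train placed in pool $j$ either has label $j$ or found an earlier pool crowded when it arrived. So the given train finds pool $j$ crowded with probability at most $e^{-\Lambda}+k\varepsilon_{j-1}$. It follows that
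$$\varepsilon_j\le e^{-\Lambda}+(k+1)\varepsilon_{j-1},$$
and hence $\varepsilon_d\le\varepsilon$. A train that finds no crowded pool is treated exactly as its label says. This gives both probability bounds. □

Under Poisson traffic, damping is unnecessary.

**Lemma 4.** *Fix a strictly decreasing profile, put $m_j=\lceil\lambda r_ju_j\rceil$, and let each train take the first free track of its list. Under Poisson traffic of intensity $\lambda\to\infty$, the long-run fractions of changed and blocked trains tend to $x_1$ and $x_d$.*

*Proof.* Let $Y_j$ be the occupied fraction of pool $j$ in the stationary state. It rises by $1/m_j$ at rate $\lambda Y_1\cdots Y_{j-1}(1-Y_j)$ and falls by $1/m_j$ at rate $m_jY_j$. The expected drift of $(Y_j-1/r_j)^2$ is zero, so
$$\mathbb E\Bigl[\Bigl(Y_j-\frac1{r_j}\Bigr)\Bigl(\frac{\lambda}{m_j}Y_1\cdots Y_{j-1}(1-Y_j)-Y_j\Bigr)\Bigr]=O(1/\lambda).$$
Assume inductively that $Y_l\to1/r_l$ in probability for $l<j$. Then $\frac{\lambda}{m_j}Y_1\cdots Y_{j-1}$ is bounded and tends to $1/(r_j-1)$ in probability. The second factor above is therefore $-\frac{r_j}{r_j-1}(Y_j-1/r_j)$ plus a term that tends to zero in mean. Hence $\mathbb E(Y_j-1/r_j)^2\to0$.

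Poisson arrivals see the stationary state. The two fractions are thus $\mathbb EY_1\to x_1$ and $\mathbb E[Y_1\cdots Y_d]\to x_d$. □

## 5 Lower bounds

We charge each train $1/b$ if it uses a track that is occupied with probability $b$. In a stationary state, every track in use then collects charge at rate 1. A lower bound on the average charge per train is therefore a lower bound on the number of tracks.

### 5.1 A single list

We first bound the charge of a train that is served no better than it could be if its tracks were occupied independently. Write $\pi(A)=\sum_{p\in A}\pi_p$.

**Lemma 5.** *Let $|L|\le d$, $p^*\in L$ and $b\in(0,1]^L$. Suppose that $\pi\in[0,1]^L$ satisfies*
$$\pi(A)\le1-\prod_{p\in A}b_p\qquad\text{for all }A\subseteq L. \tag{5}$$
*Then*
$$\sum_{p\in L}\frac{\pi_p}{b_p}\ge\Psi_d\bigl(1-\pi_{p^*},\,1-\pi(L)\bigr).$$

*Proof.* Both arguments of $\Psi_d$ are positive by (5). The left side is linear in $\pi$ and the right side is convex. It is therefore enough to treat the vertices of the polytope given by (5) and $\pi\ge0$.

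The right side of (5) is a nondecreasing submodular function $f(A)$ with $f(\emptyset)=0$. By Edmonds (1970), every vertex arises from a sequence of distinct tracks $p_1,\dots,p_h$, with $0\le h\le|L|$, by setting
$$\pi_{p_j}=f(\{p_1,\dots,p_j\})-f(\{p_1,\dots,p_{j-1}\})$$
and all other coordinates to zero.

Put $x_j=b_{p_1}\cdots b_{p_j}$ for $j\le h$, and $x_j=x_h$ for $h<j\le d$. This profile has shares $u_j=\pi_{p_j}$ and ratios $r_j=1/b_{p_j}$ for $j\le h$. Hence $\sum_p\pi_p/b_p=F(x)$ and $x_d=1-\pi(L)$.

Next we sort the shares. Suppose that $u=u_j<u'=u_{j+1}$, and put $z=x_{j+1}$. Exchanging the two shares leaves $x_d$ unchanged. By (2), it lowers $F$ by
$$\frac{u^2}{z+u'}+\frac{u'^2}{z}-\frac{u'^2}{z+u}-\frac{u^2}{z}
=\frac{uu'}{z}\Bigl(\frac{u'}{z+u}-\frac{u}{z+u'}\Bigr)\ge0 .$$
After sorting, the first share is the largest, so $x_1\le1-\pi_{p^*}$. The sorted profile is feasible in the definition of $\Psi_d(1-\pi_{p^*},1-\pi(L))$. □

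### 5.2 Monotone policies

We use the following case of the theorem of Harris (1977); see also Liggett (1985, Chapters II and III).

> Let $(O_t)$ be a continuous-time Markov chain on the subsets of a finite set, started from a fixed state. Suppose that its only transitions add or remove a single element. If each rate of addition is nondecreasing in the current set and each rate of removal is constant, then any two increasing functions of $O_t$ have nonnegative covariance, for every $t$.

**Lemma 6.** *Run a homogeneous monotone policy of list size $d$ on $P$ tracks under Poisson traffic of intensity $\lambda$. Let $\lambda T\alpha_T$ and $\lambda T\beta_T$ be the expected numbers of changed and blocked trains arriving in $[0,T]$. For $0<\eta<1$,*
$$P\Bigl(1+\frac{1+\ln(1/\eta)}{T}\Bigr)\ge\lambda\,\Psi_d(\alpha_T+\eta,\ \beta_T+\eta).$$

*Proof.* The occupied set $O_t$ gains a free track $p$ at rate $\lambda\rho(p,O_t)$ and loses each of its tracks at rate 1. Put $b_p(t)=\Pr[p\in O_t]$. Harris's theorem and induction on $|A|$ give
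$$\Pr[A\subseteq O_t]\ge\prod_{p\in A}b_p(t)\qquad\text{for every set $A$ of tracks.}$$

Fix $t$ and a card with list $L$ and planned track $p^*$. Let $\pi_p$ be the probability that a train with this card, arriving at time $t$, is sent to $p$. The card is independent of $O_t$, and the train cannot be sent into a fully occupied set. Hence $\pi$ satisfies (5) with $b=b(t)$.

Put $\tilde b_p=\max\{b_p(t),\eta\}$. Then $(1-\eta)\pi$ satisfies (5) with $\tilde b$ in place of $b$. Indeed, either $\tilde b=b$ on $A$, or $\prod_{p\in A}\tilde b_p\le\eta$. Since $\Psi_d$ is nonincreasing, Lemma 5 yields
$$\sum_p\frac{\pi_p}{\tilde b_p}\ge\Psi_d\bigl(1-\pi_{p^*}+\eta,\ 1-\pi(L)+\eta\bigr).$$

Let $\bar\pi_p(t)$, $\alpha(t)$ and $\beta(t)$ be the averages of $\pi_p$, $1-\pi_{p^*}$ and $1-\pi(L)$ over the card. Jensen's inequality gives
$$\sum_p\frac{\bar\pi_p(t)}{\tilde b_p}\ge\Psi_d(\alpha(t)+\eta,\ \beta(t)+\eta).$$

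Define $W(b)=\int_0^b dz/\max\{z,\eta\}$, so that $W(0)=0$ and $W(1)=1+\ln(1/\eta)$. Since $b_p'(t)=\lambda\bar\pi_p(t)-b_p(t)$,
$$\frac{d}{dt}\sum_pW(b_p(t))=\sum_p\frac{\lambda\bar\pi_p(t)-b_p(t)}{\tilde b_p}
\ge\lambda\Psi_d(\alpha(t)+\eta,\ \beta(t)+\eta)-P .$$
Integrate over $[0,T]$. The integral of the left side is at most $PW(1)$. The time averages of $\alpha(t)$ and $\beta(t)$ are $\alpha_T$ and $\beta_T$, so a second use of Jensen's inequality proves the claim. □

We now pass to scenarios of bounded load and to policies that need not be homogeneous.

**Lemma 7.** *For all sufficiently large $k$, a monotone policy of list size $d$ on $P$ tracks satisfies*
$$P\ge(1-2k^{-2/5})\,k\,\Psi_d(\alpha+3/k,\ \beta+3/k)$$
*in each of the following cases:*

*(a) it meets $(\alpha,\beta)$ at load $k$;*

*(b) it is reliable at load $k$, and $(\alpha,\beta)=(1,0)$.*

*The threshold for $k$ is absolute.*

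*Proof.* Take Poisson traffic with $\lambda=k-k^{3/5}$ and with arrivals in $[0,T]$, where $T=k/2$. Give each arrival a uniformly random train number in $\{1,\dots,M\}$ and a fresh card from that train's distribution. An average of monotone functions is monotone, so this defines a homogeneous monotone policy.

Let $N$ be the number of arrivals. Let $E$ be the event that the load exceeds $k$, that $N>k^2$, or that a train number is repeated. We use the Poisson tail bound
$$\Pr[\mathrm{Poi}(\mu)\ge m]\le e^{-(m-\mu)^2/(2m)}\qquad(m\ge\mu).$$
The number of intervals covering a given time is Poisson with mean at most $\lambda$. Summing over arrivals, the load exceeds $k$ with probability at most $\lambda Te^{-k^{1/5}/2}$. Also $\Pr[N>k^2]\le e^{-k^2/8}$. For large $k$, and $M$ large enough, we thus have $\Pr[E]\le k^{-2}$.

Outside $E$, the traffic is a scenario to which the guarantee of the original policy applies. Moreover $\mathbb EN^2\le2(\lambda T)^2$. By the Cauchy–Schwarz inequality, every event $E'$ of probability at most $2k^{-2}$ satisfies
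$$\mathbb E[N\mathbf 1_{E'}]\le2\lambda T/k .$$

In case (a), take $E'=E$. In case (b), let $E'$ be the event that $E$ occurs or some train is blocked. In both cases, $\alpha_T\le\alpha+2/k$ and $\beta_T\le\beta+2/k$. Now apply Lemma 6 with $\eta=1/k$. □

### 5.3 Arbitrary assignments

The next bound makes no assumption on how tracks are chosen.

**Lemma 8.** *Let $P\ge k$ and $n=qk$ for a positive integer $q$. Fix lists of size at most $d$ for $n$ trains. Let the trains enter at times $1,\dots,n$ in uniformly random order, each staying for $k$ time units. The probability that a conflict-free assignment from the lists exists is at most*
$$\Bigl(e(q+1)P\,\Bigl(\frac{d(P-k+1)}{k}\Bigr)^{q}\Bigr)^{k}.$$

*Proof.* There are at most $d^n$ ways to pick one track from each list. Fix one, and let $n_p$ be the number of trains it puts on track $p$.

Reading the tracks in order of arrival gives a word of length $n$. The assignment is conflict-free exactly if any $k$ consecutive letters are distinct. There are at most $P^k(P-k+1)^n$ such words, and each uses every letter at most $q$ times. We may therefore assume that all $n_p\le q$.

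Since $(m!)^{1/m}$ increases with $m$, any given word appears with probability at most
$$\frac{\prod_pn_p!}{n!}\le\frac{(q!)^k}{n!}.$$
The number $n!/(q!)^k$ is the largest of the $\binom{n+k-1}{k-1}\le(e(q+1))^k$ multinomial coefficients that sum to $k^n$. Hence this probability is at most $(e(q+1))^kk^{-n}$. A union bound over assignments and words finishes the proof. □

## 6 The trade-off between tracks, list size and platform changes

### 6.1 Lists of fixed size

**Theorem 1.** *Fix $d\ge1$ and $\alpha,\beta\in(0,1]$. Let $P(k)$ be the least number of tracks on which a monotone policy of list size $d$ meets $(\alpha,\beta)$ at load $k$. Then*
$$\lim_{k\to\infty}\frac{P(k)}{k}=\Psi_d(\alpha,\beta).$$

*Proof.* The lower bound follows from Lemma 7(a) and the continuity of $\Psi_d$.

For the upper bound, fix $\xi>0$ and take a feasible profile with $F(x)<\Psi_d(\alpha,\beta)+\xi$. Multiply each $x_j$ by $(1-\tau)^j$ for a small $\tau>0$. The bound on $F$ persists, and the profile is now strictly decreasing with $x_1<\alpha$ and $x_d<\beta$.

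Apply Lemma 3 with $\delta=k^{-1/3}$ and $\Lambda=k^{1/3}$. Then $\varepsilon\to0$, and the policy uses at most $kF(x)+O(k^{2/3})$ tracks. □

**Theorem 2.** *Fix $d\ge1$ and $\alpha,\beta\in(0,1]$. Under Poisson traffic of intensity $\lambda$, require the long-run fractions of changed and blocked trains to be at most $\alpha$ and $\beta$.*

*(a) For every $\lambda>0$, a homogeneous monotone policy of list size $d$ needs at least $\lambda\Psi_d(\alpha,\beta)$ tracks.*

*(b) As $\lambda\to\infty$, $(\Psi_d(\alpha,\beta)+o(1))\lambda$ tracks suffice for a homogeneous policy in which each train takes the first free track of an ordered list of size $d$.*

*Proof.* For (a), let $T\to\infty$ and then $\eta\to0$ in Lemma 6. For (b), apply Lemma 4 to the profile from the proof of Theorem 1, and let $\xi\to0$. □

For $\alpha=1$, Theorem 2 says that (1) is the limiting number of lines per unit of offered traffic in an optimal grading. Here the number of caller groups is unrestricted.

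Table 1 compares (1) with the geometric profile $x_j=\beta^{j/d}$, in which all tracks are equally busy.

| $d$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| Geometric profile | 99 | 9.90 | 4.60 | 3.13 | 1.76 |
| Optimum | 99 | 7.60 | 3.57 | 2.51 | 1.54 |

*Table 1: Tracks per unit of load for $\alpha=1$ and $\beta=0.01$.*

We can now verify the example of Section 1. For $\theta=1.25$ and $d=22$, the profile from Lemma 1 has $F(x)<1.25$ and $x_{22}\approx10^{-8}$. On the other hand, $g^{21}(1.256)<5000$, so $\Psi_{21}(1,10^{-6})>1.251$.

Short lists and few platform changes each have a simple price in spare tracks.

**Corollary 1.** *For $0<\beta\le\alpha\le1$,*
$$\Psi_d(\alpha,\beta)\ge1-\beta+\max\Bigl\{\frac{4(1-\sqrt\beta)^2}{d},\ \frac{(1-\alpha)^2}{\alpha}\Bigr\}.$$
*As $d\to\infty$, $\Psi_d(\alpha,\beta)$ tends to $1-\beta+(1-\alpha)^2/\alpha$.*

*Proof.* We use the last expression in (2). The first bound follows from $u_j^2/x_j\ge4(\sqrt{x_{j-1}}-\sqrt{x_j})^2$ and the Cauchy–Schwarz inequality. The second follows from the term $j=1$ alone.

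For the limit, take $x_1=\alpha$ and descend to $\beta$ in $d-1$ equal steps. The terms with $j\ge2$ then sum to at most $1/((d-1)\beta)$. □

### 6.2 Lists that cause no additional delay

**Theorem 3.** *Fix an integer $C\ge2$. Let $k$ be sufficiently large and let $P=(1+\sigma)k$, where $k^{-1/8}\le\sigma\le1$.*

*(a) The least list size of a monotone policy on $P$ tracks that is reliable at load $k$ is*
$$\frac4\sigma+\ln\frac1\sigma+\log_2\ln k+O(1), \tag{6}$$
*where the constant depends only on $C$.*

*(b) Let lists of size at most $d$ be drawn from any joint distribution. Suppose that every scenario of load at most $k$ with at most $k^2$ trains has a conflict-free assignment from the lists with probability at least $1/2$. Then $d\ge(1-o(1))/\sigma$ as $k\to\infty$.*

*Proof.* We begin with the lower bound in (a). By Lemma 7(b) and $\sigma^2\ge k^{-1/4}$, a reliable monotone policy satisfies
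$$\Psi_d(1,3/k)\le\frac{1+\sigma}{1-2k^{-2/5}}\le1+\sigma+\sigma^2 .$$
Put $\theta=1+\sigma+2\sigma^2$ in (1). This gives
$$g^d(\theta)\ge k\sigma^2/3\ge k^{3/4}/3 .$$
Since $4/(\theta-1)\ge4/\sigma-8$ and $\theta-1\le3\sigma$, Lemma 2 shows that $d$ is at least (6).

For the upper bound, put $\theta=1+\sigma/(1+\sigma)$, $\theta_j=g^{j-1}(\theta)$ and $R=k^{1/8}$. Let $h$ be least with $g^h(\theta)\ge R$, and let $d=h+8(2C+1)$. Since $4/(\theta-1)=4/\sigma+4$, Lemma 2 shows that $d$ has the form (6). In particular $d=O(k^{1/8})$.

Define a profile by $r_j=(1+\theta_j)/2$ for $j\le h$ and $r_j=R$ for $j>h$. Then all $r_j\le R$, and $x_d\le k^{-2C-1}$. By (3), the first $h$ terms of $F(x)$ sum to $\theta-g^h(\theta)x_h$. The remaining terms sum to at most
$$(R-1)x_h\sum_{t\ge0}R^{-t}=Rx_h\le g^h(\theta)x_h .$$
Hence $F(x)\le\theta\le1+\sigma-\sigma^2/2$.

Apply Lemma 3 with $\delta=\sigma^2/8$ and $\Lambda=(d+2C+1)\ln(k+1)$. The first term of (4) is at most $(1+\sigma-\sigma^2/4)k$. The other terms are $O(k^{5/8}\ln k)$, whereas $\sigma^2k\ge k^{3/4}$. So the pools fit into $P$ tracks.

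Each train is blocked with probability at most $x_d+\varepsilon\le2k^{-2C-1}$. A union bound over at most $k^C$ trains proves reliability.

For (b), apply Lemma 8 with $q=k$ and average over the lists. The bound in that lemma must be at least $1/2$, so
$$\Bigl(\frac{d(\sigma k+1)}{k}\Bigr)^{k}\ge\frac{1}{2e(k+1)P}.$$
Taking $k$-th roots and using $\sigma k\to\infty$ gives the claim. □

The result carries over to the network model (DM-Cap) of Dollevoet et al. (2012), which also contains wait-depart decisions and headways on the open track.

**Corollary 2.** *Suppose that each station $s$ has at most $k_s^C$ arrivals and $P_s=(1+\sigma_s)k_s$ tracks, with $k_s$ and $\sigma_s$ as in Theorem 3. Draw lists of size (6) at each station as in the proof above. Then, for every fixed vector of source delays, the following holds with probability at least $1-\sum_sk_s^{-C}$. The optimum of (DM-Cap) with $P_s$ tracks, restricted to the lists, is at most the optimum of the fully dynamic model with $k_s$ tracks.*

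*Proof.* Fix an optimal solution of the dynamic model with $k_s$ tracks, chosen independently of the lists. At station $s$ it defines a scenario of load at most $k_s$. With the stated probability, no train is blocked at any station.

The platform constraints of (DM-Cap) require only that each train has one track and that occupation intervals on a common track are disjoint. All event times, wait-depart decisions and priorities on the open track can therefore be kept. The objective value does not change. □

## 7 Conclusion and Further Research

For monotone dispatching at large stations, one convex program describes the trade-off between tracks, list size, platform changes and blocked trains. Pools of unequal size attain it, and no other pattern of lists improves on them asymptotically. When spare capacity is scarce, the main term of the required list size is four divided by the relative spare capacity.

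We have not found the best constant for non-monotone dispatching or for dispatching with foresight. In the range of Theorem 3, and when $1/\sigma$ dominates $\log\log k$, it lies between 1 and 4.

Two further questions matter for railways. In a periodic timetable, one would like a service to keep the same list in every period, and this breaks the independence used in Lemma 3. Also, our lower bounds use heavily disordered traffic. When delays are small compared with dwell times, lists adapted to the planned timetable may be much shorter.

## References

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2), 2014.

S. Assadi, Y. Chen, and S. Khanna. Sublinear algorithms for $(\Delta+1)$ vertex coloring. In *Proceedings of SODA*, 2019.

M. A. Bender, A. Conway, M. Farach-Colton, W. Kuszmaul, and G. Tagliavini. Tiny pointers. In *Proceedings of SODA*, 2023.

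B. Bosek, Y. Disser, A. E. Feldmann, J. Pawlewicz, and A. Zych-Pawlewicz. Recoloring interval graphs with limited recourse budget. In *Proceedings of SWAT*, 17:1–17:23, 2020.

E. Brockmeyer, H. L. Halstrøm, and A. Jensen. *The Life and Works of A. K. Erlang*. Copenhagen, 1948.

A. Z. Broder and A. R. Karlin. Multilevel adaptive hashing. In *Proceedings of SODA*, 1990.

A. Caprara, L. Galli, and P. Toth. Solution of the train platforming problem. *Transportation Science*, 45(2):246–257, 2011.

T. Dollevoet, D. Huisman, M. Schmidt, and A. Schöbel. Delay management including capacities of stations. Econometric Institute Report 2012-22, 2012. Journal version in *Transportation Science*, 49(2):185–203, 2015.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

M. Farach-Colton, A. Krapivin, and W. Kuszmaul. Optimal bounds for open addressing without reordering. In *Proceedings of FOCS*, 2024.

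D. Fotakis, R. Pagh, P. Sanders, and P. Spirakis. Space efficient hash tables with worst case constant access time. *Theory of Computing Systems*, 38(2), 2005.

T. E. Harris. A correlation inequality for Markov processes in partially ordered state spaces. *Annals of Probability*, 5(3):451–454, 1977.

D. Hermelin, Y. Itzhaki, H. Molter, and D. Shabtay. Hardness of interval scheduling on unrelated machines. arXiv:2206.12825, 2022.

W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science*, 41(4), 1995.

J. Kahn and C. Kenney. Asymptotics for palette sparsification. arXiv:2306.00171, 2023.

Y. Kanizo, D. Hay, and I. Keslassy. Hash tables with finite buckets are less resistant to deletions. *Computer Networks*, 56(4), 2012.

A. Kirsch and M. Mitzenmacher. On the performance of multiple choice hash tables with moves on deletes and inserts. In *Proceedings of the Allerton Conference*, 2008.

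A. W. J. Kolen, J. K. Lenstra, C. H. Papadimitriou, and F. C. R. Spieksma. Interval scheduling: A survey. *Naval Research Logistics*, 54(5), 2007.

T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.

R. Syski. *Introduction to Congestion Theory in Telephone Systems*. Oliver and Boyd, 1960.
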